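\documentclass[reqno,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Equilibria in Macroscopic Market Making Games]{Uniqueness and Multiplicity of Equilibria in Macroscopic Market Making Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

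\begin{abstract}
We study the macroscopic market making game of Guo and Jin, in which $N$ agents with common inventory penalties compete against the best rival quote. For non-linear intensities and random coefficients, global well-posedness was known for two players and for games that reduce to two. We prove that, with exponential intensity, the three-player game has exactly one Nash equilibrium for all bounded random coefficients. Three is the largest such number: for every smooth, strictly decreasing, log-concave intensity and every $N\ge4$, some initial inventories and random order flows admit at least two equilibria. For these intensities and $N\geq4$, existence and uniqueness nevertheless hold if the coefficients are deterministic, or if the two smallest initial inventories are close enough to each other and so are the two largest.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
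\noindent This paper asks when price competition between market makers determines their quotes uniquely. The control problem of a single market maker was treated in \cite{AS,Gu}, and a macroscopic version with orders arriving at continuous rates was developed in \cite{GJN}. Games between several market makers appear in \cite{LZ,CX}. We work with the macroscopic game of Guo and Jin \cite{GJ}. There, the share of the order flow received by an agent is a function $\Lambda$, the intensity, of the distance between her quote and the best competing quote.

For common inventory penalties, \cite{GJ} solves the game with linear $\Lambda$ for every number $N$ of players. For non-linear $\Lambda$, it reduces global well-posedness to a non-symmetric backward stochastic Riccati equation (BSRE), extending the decoupling method of \cite{MWZZ}. That equation is solved when $N=2$ \cite[Theorem 6.5]{GJ}, and when the coefficients are deterministic and the running penalty is zero \cite[Theorem 6.3]{GJ}. The first case also covers games in which the smallest and the largest initial inventory are each shared by two agents. Later global results concern other models: two market makers and a trader with deterministic data, or diffusive inventories, in \cite{GJ2}, and linear competition against the average quote in \cite{BN}. To our knowledge, the non-linear game with random coefficients has otherwise remained open for $N\ge3$.

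\textit{Contribution}: We extend the well-posedness theory beyond two players and show that it cannot hold unconditionally beyond three. Penalties are common to all agents, coefficients and strategies are bounded, and intensities satisfy Assumption \ref{ass}.
\begin{itemize}
\item Sections \ref{s2} and \ref{s3} describe equilibria by a forward-backward stochastic differential equation (FBSDE) for the inventory gaps. Proposition \ref{criterion} reduces its well-posedness to a Riccati bound along single solutions.
\item Section \ref{s4} allows any intensity. There is a unique equilibrium for every $N$ under deterministic coefficients, with any running penalty (Theorem \ref{det}). The same holds for $N\geq4$ and random coefficients if the two outermost initial gaps are small (Theorem \ref{small}).
\item Section \ref{s5} solves the three-player game with exponential intensity, for arbitrary random coefficients and initial inventories (Theorem \ref{three}). Other intensities are covered if information arrives at finitely many dates (Theorem \ref{dates}).
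\item Section \ref{s6} shows that for every intensity and every $N\ge4$ there are data with several equilibria (Theorem \ref{four}). The penalties are constant and only the order flows are random.
\end{itemize}

The two main arguments concern the joint behaviour of the decoupling field and its Jacobian. For three players, we confine the Jacobian to a polytope whose faces move concavely with the value of the field. For four players, we show that uniqueness would produce a convex cone of Jacobians that is stable under all the Riccati flows of the game, and then that no such cone exists. A different, risk-sharing game has recently been shown to have a similar threshold between three and four agents \cite{RS}.

Two questions are left open: existence for $N\ge4$ with unrestricted random data, and the three-player game with a general intensity in a Brownian filtration.

\textit{Notation}: The horizon is $T>0$. The filtration $\mathbb F$ satisfies the usual conditions, $\mathcal F_0$ is trivial, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. This includes the Brownian filtration of \cite{GJ}. We call $\mathbb F$ \textit{piecewise constant} if it is constant on each interval $[t_k,t_{k+1})$ of a finite deterministic grid. Processes are progressively measurable, and conditional expectations are taken c\`adl\`ag. Inequalities between vectors or matrices are entrywise. We write $e_k$ for the coordinate vectors, $\mathbf 1$ for their sum, $\adj$ for the adjugate, and $K$ for a constant that may change from line to line.

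\section{Market Making Game: Quotes and $M$-matrix}\label{s2}
\noindent We first state the model and compute the quotes in terms of the adjoint processes.

\begin{assumption}\label{ass}
The intensity $\Lambda:\R\to(0,\infty)$ is $C^2$, with $\Lambda'<0$ and $\Lambda\Lambda''\le(\Lambda')^2$. The order flows $a,b$ are positive bounded processes. The process $\phi$ and the $\mathcal F_T$-measurable variable $A$ satisfy $0\le\phi\le\bar\phi$ and $0\le A\le\bar A$ for constants $\bar\phi,\bar A$. The $N\ge2$ initial inventories are labelled so that $q_0^1\le\dots\le q_0^N$.
\end{assumption}

\noindent Put $\bar p=2(\bar A+\bar\phi T)$. Agent $i$ chooses bounded processes $\delta^{i,a},\delta^{i,b}$, the distances of her quotes from the fundamental price. For a vector $\delta$, write $\bar\delta^i=\min_{j\ne i}\delta^j$. Her selling and buying rates and her inventory are
\[
v^{i,a}=a\Lambda(\delta^{i,a}-\bar\delta^{i,a}),\quad
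v^{i,b}=b\Lambda(\delta^{i,b}-\bar\delta^{i,b}),\quad
Q^i_t=q_0^i+\int_0^t(v_r^{i,b}-v_r^{i,a})\,dr .
\]
She maximizes
\[
J^i=\E\Big[\int_0^T\big(\delta_t^{i,a}v_t^{i,a}+\delta_t^{i,b}v_t^{i,b}-\phi_t(Q_t^i)^2\big)\,dt-A(Q_T^i)^2\Big].
\]
A profile is a \textit{Nash equilibrium} if no agent can increase her objective while the other quote processes stay fixed. Profiles equal $dt\times d\mathbb P$-a.e.\ are identified.

\begin{remark}
Assumption \ref{ass} covers all the intensities of \cite[Assumption 3.1]{GJ}, where $\Lambda\Lambda''/(\Lambda')^2$ must also be bounded below. That paper first caps the quotes, then removes the cap and looks for the unique bounded solution of the uncapped FBSDE \cite[Remark 5.5]{GJ}. We study the same equation, with the sign of the adjoint process reversed.
\end{remark}

The function $m=-\Lambda/\Lambda'$ is positive, $C^1$ and non-increasing. Hence $r\mapsto r-m(r)$ is an increasing diffeomorphism of $\R$, and $\Lambda(r)\to0$ as $r\to\infty$. Define $G$ by $G(r-m(r))=\Lambda(r)$, and let $g=-G'>0$. Since $g$ is integrable at $+\infty$, for any constants $c_1,\dots,c_n$,
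\begin{equation}\label{tail}
\liminf_{L\to\infty}\,L\sum_{j}g(L+c_j)=0 .
\end{equation}

\begin{lemma}\label{static}
For $y\in\R^N$, the system $\delta^i=y^i+m(\delta^i-\bar\delta^i)$, $1\leq i\leq N$, has a unique solution $\psi(y)$, which is continuous in $y$. Set $\lambda^i(y)=\Lambda(\psi^i(y)-\bar\psi^i(y))$. If $z_k:=y^{k+1}-y^k\ge0$ for all $k$, then
\begin{equation}\label{shares}
\lambda^1=\Lambda(-s),\qquad \lambda^i=G\big(s-m(s)+z_2+\dots+z_{i-1}\big)\quad(i\ge2),
\end{equation}
where $s$ is the unique solution of $s-m(s)+m(-s)=z_1$.
\end{lemma}

\begin{proof}
Let $\delta$ be a solution and $r^i=\delta^i-\bar\delta^i$. If $\delta^i>\delta^j$, then $r^i>r^j$ and so $y^i>y^j$. If $\delta^i=\delta^j$, then $y^i=y^j$. Thus $\delta$ is ordered like $y$. For non-decreasing $y$, put $s=\delta^2-\delta^1$. Then $r^1=-s$ and $r^i=\delta^i-\delta^1$ for $i\geq2$. The system becomes $\delta^1=y^1+m(-s)$, the stated equation for $s$, and
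\[
r^i-m(r^i)=s-m(s)+y^i-y^2\qquad(i\ge2).
\]
These equations have a unique solution. It is continuous in $y$ and satisfies $0\le s=r^2\le\dots\le r^N$, so it solves the original system. Other orderings follow by relabelling.
\end{proof}

\begin{proposition}\label{smp}
The formulas $\delta^b=\psi(Y)$, $\delta^a=\psi(-Y)$ give a bijection between Nash equilibria and bounded solutions of
\begin{equation}\label{full}
Q_t=q_0+\int_0^t\big(b_r\lambda(Y_r)-a_r\lambda(-Y_r)\big)\,dr,\qquad
Y_t=\E_t\Big[2AQ_T+\int_t^T2\phi_rQ_r\,dr\Big].
\end{equation}
\end{proposition}

\begin{proof}
This is the uncapped form of \cite[Theorem 3.11]{GJ}. A proof is given in Section \ref{appA}.
\end{proof}

Formula \eqref{shares} defines $C^1$ functions of $z$ on all of $\R^{N-1}$. Using these functions, put
\[
F^b_k(z)=\lambda^k-\lambda^{k+1},\qquad F^a(z)=\Pi F^b(\Pi z),\qquad F(t,z)=a_tF^a(z)+b_tF^b(z),
\]
where $\Pi$ reverses the order of the coordinates. Let $(\Delta y)_k=y^{k+1}-y^k$. When $\Delta Y\geq0$, the drift of $\Delta Q$ in \eqref{full} is $-F(t,\Delta Y)$. Differentiation gives
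\begin{equation}\label{diff}
d\lambda^1=\kappa\theta g_2\,dz_1,\qquad d\lambda^i=-g_i\,(\theta\,dz_1+dz_2+\dots+dz_{i-1})\quad(i\ge2).
\end{equation}
Here $g_i$ is the value of $g$ at the argument of $G$ in \eqref{shares}, and
\[
\kappa=\kappa(s)=\frac{\Lambda'(-s)}{\Lambda'(s)}>0,\qquad
\theta=\theta(s)=\frac{1-m'(s)}{1-m'(s)-m'(-s)}\in(0,1].
\]
In particular, for $N=4$,
\begin{equation}\label{DF4}
DF^b=\begin{pmatrix}(1+\kappa)\theta g_2&0&0\\ \theta(g_3-g_2)&g_3&0\\ \theta(g_4-g_3)&g_4-g_3&g_4\end{pmatrix}.
\end{equation}
As in \cite{GJ}, where this structure was found, an \textit{$M_0$-matrix} has non-positive off-diagonal entries and zero row sums.

\begin{lemma}\label{structure}
Let $F=aF^a+bF^b$ with constants $a,b\ge0$, $a+b>0$.
\begin{itemize}
\item[(i)] $F_k(z)=\iota_k(z)z_k$, where $\iota_k$ is positive and continuous.
\item[(ii)] $DF(z)\Delta=\Delta\cB(z)$ for an $M_0$-matrix $\cB(z)$, which is continuous in $z$ and linear in $(a,b)$. Moreover, $\det DF(z)>0$.
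\end{itemize}
\end{lemma}

\begin{proof}
The function $F_k$ vanishes at $z_k=0$ and $\partial_kF_k>0$, which gives (i). With $z=\Delta y$, the bracket in \eqref{diff} equals $dy^i-\theta\,dy^1-(1-\theta)\,dy^2$. Hence $-D_y\lambda$ is an $M_0$-matrix, and it serves for $F^b$. Reversing the indices gives the matrix for $F^a$.

The matrix $-\cB$ generates a Markov chain in which state $1$ (if $b>0$) or state $N$ (if $a>0$) can be reached from every state. So $0$ is an algebraically simple eigenvalue of $\cB$ and the others have positive real parts. These others are the eigenvalues of $DF$.
\end{proof}

\section{General Game: Ordering Property and Continuation}\label{s3}
\noindent We say that a process $H$ has \textit{driver} $f$ if $H+\int f\,dt$ is a martingale, and \textit{driver at least} $f$ if it is a supermartingale. The next lemma is an elementary form of the viability principle for backward equations \cite{BQR}.

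\begin{lemma}\label{positive}
Let $H^1,\dots,H^n$ be bounded c\`adl\`ag processes on $[t_0,T]$ with $H^j_T\ge0$, and let $S=\sum_j(H^j)^-$. If each $H^j$ has driver at least $-K(|H^j|+S)$, then every $H^j$ is non-negative.
\end{lemma}

\begin{proof}
Since $|H^j|\le H^j+2S$, the process $e^{-Kt}H_t^j$ has driver at least $-3Ke^{-Kt}S_t$. Hence $\E S_t\le3nK\int_t^T\E S_r\,dr$, and Gronwall's inequality applies.
\end{proof}

\noindent We will use that a product of two non-negative linear combinations of the $H^j$ is at least $-KS$.

For a bounded square-matrix process $B$, consider the BSRE
\begin{equation}\label{ric}
P_t=\E_t\Big[2AI+\int_t^T(2\phi_rI-P_rB_rP_r)\,dr\Big].
\end{equation}
Bounded solutions are unique. Picard iteration in the supremum norm extends a solution backwards by a time that depends only on the bounds of the solution and the coefficients. To solve \eqref{ric} on $[0,T]$, it is therefore enough to estimate a bounded solution on $[t_0,T]$ independently of $t_0$.

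\begin{lemma}\label{linear}
\begin{itemize}
\item[(i)] In dimension one with $B\ge0$, equation \eqref{ric} has a solution on $[0,T]$, and $0\le P\le\bar p$.
\item[(ii)] Let $\cP$ be a bounded solution with an $M_0$-valued coefficient $\cB$. Then $\cP_t\mathbf 1=\E_t[2A+\int_t^T2\phi_r\,dr]\mathbf 1$. If $B\Delta=\Delta\cB$, then $P\Delta=\Delta\cP$ defines a solution with coefficient $B$.
\item[(iii)] Suppose \eqref{ric} has a bounded solution on $[0,T]$. For every $\xi_0$ and every bounded process $h$, the system
\begin{equation}\label{lin}
\xi_t=\xi_0-\int_0^tB_r\zeta_r\,dr,\qquad \zeta_t=h_t+\E_t\Big[2A\xi_T+\int_t^T2\phi_r\xi_r\,dr\Big]
\end{equation}
has a unique bounded solution. It satisfies $\|\zeta\|_\infty\le K(|\xi_0|+\|h\|_\infty)$, where $K$ depends only on upper bounds for $T$, $|B|$ and $|P|$. If $h=0$, then $\zeta=P\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), the lower bound follows from Lemma \ref{positive} and the upper bound from $BP^2\ge0$. In (ii), the difference $e$ of the two sides solves $e_t=-\E_t\int_t^T\cP\cB e\,dr$, so it vanishes. Thus $\cP$ preserves $\ker\Delta$ and passes to the quotient. In (iii), put $\varrho=\zeta-h-P\xi$. By the product rule, \eqref{lin} is equivalent to
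\[
\varrho_t=-\E_t\int_t^TP_rB_r(h_r+\varrho_r)\,dr,\qquad \dot\xi=-B(h+P\xi+\varrho).
\]
These linear equations can be solved one after the other, with the stated bound.
\end{proof}

The equation for the gaps is
\begin{equation}\label{gap}
x_t=x_0-\int_0^tF(r,z_r)\,dr,\qquad z_t=\E_t\Big[2Ax_T+\int_t^T2\phi_rx_r\,dr\Big].
\end{equation}
Its solutions are always understood to be bounded. The following lemma contains the ordering property of \cite[Lemma 5.2]{GJ} and has the same proof.

\begin{lemma}[Ordering property]\label{order}
If $x_0\ge0$, every solution of \eqref{gap} satisfies $0\le x_t\le x_0$ and $0\le z_t\le\bar p\,x_t$. For $x_0=\Delta q_0$, the map $(Q,Y)\mapsto(\Delta Q,\Delta Y)$ is a bijection from bounded solutions of \eqref{full} to solutions of \eqref{gap}.
\end{lemma}

\begin{proof}
By Lemma \ref{structure}(i), each pair $(x_k,z_k)$ solves a scalar system \eqref{lin} with $h=0$ and a bounded $B\ge0$. Lemma \ref{linear} gives $z_k=Px_k$ and $\dot x_k=-BPx_k$ with $0\le P\le\bar p$. The bounds follow.

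By Lemma \ref{structure}(i) and relabelling, $(\lambda^i(y)-\lambda^j(y))/(y^j-y^i)$ is non-negative and bounded on bounded sets, and its numerator vanishes when $y^i=y^j$. The same argument therefore applies to $(Q^{k+1}-Q^k,Y^{k+1}-Y^k)$ in \eqref{full}. It shows that $\Delta Y\ge0$, so $(\Delta Q,\Delta Y)$ solves \eqref{gap}. Conversely, the drift in \eqref{full} depends only on $\Delta Y$. A solution of \eqref{gap} thus determines $Q$ by integration and then $Y$.
\end{proof}

We now continue solutions in the initial condition, by the path-lifting argument behind Hadamard's global inverse theorem; see \cite{Pl}. The coefficient in \cite[Theorem 5.12]{GJ} is an average of Jacobians between two solutions. Here it is the Jacobian along one solution, which Section \ref{s5} requires.

\begin{proposition}\label{criterion}
Fix $x_0\geq0$ and let $\mathcal X=\{x':0\le x'\le x_0\}$. Suppose there is $L$ such that, for every solution of \eqref{gap} starting in $\mathcal X$, the BSRE with $B_t=D_zF(t,z_t)$ has a solution on $[0,T]$ with $|P|\le L$. Then \eqref{gap} has exactly one solution from each point of $\mathcal X$, and it depends on that point in a Lipschitz way.
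\end{proposition}

\begin{proof}
Substitute the forward equation into the backward one. This gives an equation $\Phi(x',z)=0$ in the Banach space of essentially bounded processes, where $x'$ is the initial value. The map $\Phi$ is $C^1$, since $DF^a$ and $DF^b$ are uniformly continuous on bounded sets. At a solution, $D_z\Phi\,\zeta=h$ is system \eqref{lin} with $\xi_0=0$. By Lemmas \ref{linear} and \ref{order}, $D_z\Phi$ is invertible at all solutions starting in $\mathcal X$, with a common bound on the inverse.

Let $x'$ run along a segment in $\mathcal X$. By the implicit function theorem, each solution at a point of the segment lies on a locally unique $C^1$ curve of solutions, with uniformly bounded speed. By completeness the curve extends over the whole segment, and two curves that meet coincide. At $x'=0$ the only solution is zero, by Lemma \ref{order}. Segments from $0$ thus give existence and uniqueness, and the bound on the speed gives the Lipschitz property.
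\end{proof}

\noindent For $N=2$, Lemma \ref{linear}(i) verifies the hypothesis. This recovers the two-player result of \cite{GJ}.

\section{$N$-player Game: Well-posedness}\label{s4}
\noindent The first result removes the restriction $\phi=0$ from \cite[Theorem 6.3(i)]{GJ}.

\begin{theorem}\label{det}
Let $a,b,\phi,A$ be deterministic. For every $N$ and every intensity, the game has exactly one Nash equilibrium, and it is deterministic.
\end{theorem}

\begin{proof}
Let $\cB$ be bounded, deterministic and $M_0$-valued, and let $\cP$ solve the corresponding Riccati equation on $[t_0,T]$. We claim that $\cP_{t_0}\ge0$. Take $\xi_{t_0}\ge0$, solve $\dot\xi=-\cB\cP\xi$, and put $\zeta=\cP\xi$. Then
\[
\dot\xi=-\cB\zeta,\qquad \dot\zeta=-2\phi\xi,\qquad \zeta_T=2A\xi_T .
\]
Suppose that $\mu=\min_{j,t}\zeta^j_t$ is negative and attained at $(i,t^*)$. The function $y=\zeta^i-\mu\ge0$ satisfies $y_{t^*}=0$ and $\dot y=-2\phi\xi^i$. The $M_0$ property gives $\dot\xi^i\ge-Ky$.

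If $\xi^i_{t^*}<0$, let $t_1$ be the last zero of $\xi^i$ before $t^*$. On $[t_1,t^*]$ the function $y$ is non-decreasing, hence zero. Then $\xi^i$ is non-decreasing there, which is impossible. If $\xi^i_{t^*}\ge0$, Gronwall's inequality gives $y+(\xi^i)^-=0$ on $[t^*,T]$. Then $\mu=2A\xi^i_T\ge0$, which is again impossible. This proves the claim. By Lemma \ref{linear}(ii), the entries of $\cP$ lie in $[0,\bar p]$, so $\cP$ exists on $[0,T]$.

Apply Proposition \ref{criterion} on $[t,T]$ with the trivial filtration, using Lemmas \ref{structure}(ii) and \ref{linear}(ii). From each $x'\in\mathcal X$ there is a unique deterministic solution. Its value $z_t=u(t,x')$ is Lipschitz in $x'$, uniformly in $t$.

Now let $(x,z)$ be any solution in $\mathbb F$. Suppose $z_{t_1}=u(t_1,x_{t_1})$, as is true for $t_1=T$, and put $t_0=(t_1-h)^+$. Let $(\hat x,\hat z)$ be the deterministic solution started from $(t_0,x_{t_0})$, path by path. On $[t_0,t_1]$ both pairs satisfy $z_t=\E_t[u(t_1,x_{t_1})+\int_t^{t_1}2\phi x\,dr]$. Hence $\|z-\hat z\|_\infty\le Kh\|z-\hat z\|_\infty$ there, with $K$ independent of $t_1$. For small $h$ the pairs coincide. After finitely many steps, $(x,z)$ is the deterministic solution on $[0,T]$.
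\end{proof}

For random coefficients, \cite{GJ} treats the case $q_0^1=q_0^2$, $q_0^{N-1}=q_0^N$. The equalities can be relaxed by an amount that is independent of $N$ and of the order flows.

\begin{theorem}\label{small}
For every intensity $\Lambda$ and every $R>0$ there is $\varepsilon=\varepsilon(\Lambda,R)>0$ with the following property. If $N\ge4$,
\[
\bar p\,(q_0^N-q_0^1)\le R\qquad\text{and}\qquad \bar p\,\max(q_0^2-q_0^1,\;q_0^N-q_0^{N-1})\le\varepsilon,
\]
then the game has exactly one Nash equilibrium.
\end{theorem}

\begin{proof}
We verify Proposition \ref{criterion}, first for $N=4$. By Lemma \ref{order}, $z$ stays in $\mathcal Z=[0,\varepsilon]\times[0,R]\times[0,\varepsilon]$. When $z_1=z_3=0$ we have $g_3=g_4$ in \eqref{DF4}. Both $DF^b$ and $DF^a$ then have positive diagonals, and their off-diagonal entries vanish outside the second row. Let $\Gamma=\diag(1,\omega,1)$. For small $\omega>0$, the symmetric parts of $\Gamma DF^a$ and $\Gamma DF^b$ are positive definite for all $z_2\in[0,R]$. By compactness this remains true on $\mathcal Z$ for some $\varepsilon(\Lambda,R)>0$. Thus, for some $c>0$,
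\[
\langle\Gamma B_tv,v\rangle\ge c(a_t+b_t)|v|^2,\qquad |B_t|\le K(a_t+b_t).
\]

We now use the monotonicity estimate of \cite{PW}. Given a bounded solution $P$ on $[t_0,T]$ and a unit vector $\xi_{t_0}$, solve $\dot\xi=-BP\xi$ and put $\zeta=P\xi$. The product rule for $\langle\Gamma\xi,\zeta\rangle$ gives
\[
c\,\E_{t_0}\int_{t_0}^T(a+b)|\zeta|^2\,dt\le\langle\Gamma\xi_{t_0},\zeta_{t_0}\rangle .
\]
By \eqref{lin} and the Cauchy--Schwarz inequality,
\[
|\zeta_{t_0}|\le\bar p\Big(1+K\,\E_{t_0}\int_{t_0}^T(a+b)|\zeta|\,dt\Big)\le\bar p+K|\zeta_{t_0}|^{1/2}.
\]
This bounds $P$ uniformly.

For $N>4$, use the coordinates $y^2-y^1$, $y^{N-1}-y^2$, $y^N-y^{N-1}$, followed by $y^i-y^2$ for $3\le i\le N-2$. Equation \eqref{ric} keeps its form under a constant change of basis. By \eqref{shares}, $B$ is now block lower triangular. Its first diagonal block is the four-player matrix, and its second is diagonal and non-negative. We solve \eqref{ric} in the same block form. The diagonal blocks are given by the case $N=4$ and Lemma \ref{linear}(i). The remaining block solves a linear equation with uniformly bounded coefficients.
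\end{proof}

\begin{remark}
Suppose $\bar p$ is fixed and the initial inventories are evenly spaced in a fixed interval. Then Theorem \ref{small} applies for all large $N$, whatever the order flows.
\end{remark}

\section{Three-player Game: Invariant Regions}\label{s5}
\noindent For $z\in[0,\infty)^2$, define
\[
\sigma=\frac{1-e^{-z_1}}{1+e^{2z_2}}\in[0,\tfrac12],\qquad \Theta=3-e^{-z_1}-e^{-2z_2}\in[1,3],\qquad \chi=\Big(1-\frac\sigma2\Big)\Theta\ge\frac34 .
\]
These functions describe a region that the solution of the BSRE cannot leave.

\begin{lemma}\label{concave}
The functions $\Theta$ and $\chi$ are concave on $[0,\infty)^2$ and non-decreasing in each variable.
\end{lemma}

\begin{proof}
See Section \ref{appB}.
\end{proof}

\begin{theorem}\label{three}
Let $N=3$ and $\Lambda(r)=e^{-\gamma r}$ with $\gamma>0$. For all coefficients and initial inventories as in Assumption \ref{ass}, the game has exactly one Nash equilibrium. Along it, the solution of \eqref{ric} has entries in $[0,4\bar p]$.
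\end{theorem}

\begin{proof}
Multiplying $z,A,\phi,P$ by $\gamma$, we may take $\gamma=1$. Then $F^b(z)=(2\sinh z_1,\,e^{-z_1}(1-e^{-z_2}))$. A tilde will denote the symmetry that exchanges the indices $1,2$ and the flows $a,b$. With $c_k=2\cosh z_k\ge2$ and $d=e^{-z_1-z_2}\le1$, the coefficient along a solution with $x_0\geq0$ is
\[
B=b\begin{pmatrix}c_1&0\\-c_1\tilde\sigma&d\end{pmatrix}+a\begin{pmatrix}d&-c_2\sigma\\0&c_2\end{pmatrix}.
\]
Let $P$ be a bounded solution on $[t_0,T]$, with rows $v$ and $w$. The driver of $v$ is $(2\phi,0)-\alpha v-\beta w$, where
\[
\alpha=bc_1(v_1-\tilde\sigma v_2)+adv_1,\qquad \beta=bdv_2+ac_2(v_2-\sigma v_1).
\]

\textit{Step 1: signs.} Put $H^1=v_2$ and $H^2=v_1-2v_2$, so that $\tilde H^1=w_1$ and $\tilde H^2=w_2-2w_1$. All four are non-negative at $T$. The drivers of $H^1$ and $H^2$ are, respectively,
\begin{gather*}
ac_2\sigma\,v_1w_2+O(|H^1|),\\
2\phi+\big(bd+ac_2(1-2\sigma)\big)\,v_2\,(2w_2-w_1)+O(|H^2|).
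\end{gather*}
Each of $v_1,v_2,w_2,2w_2-w_1$ is a non-negative combination of the four processes. Lemma \ref{positive} and symmetry give
\begin{equation}\label{cone}
0\le2v_2\le v_1,\qquad 0\le2w_1\le w_2 .
\end{equation}
In particular, $\alpha\ge\frac32bv_1\ge0$.

\textit{Step 2: upper bounds.} Since $x\ge0$, both components of $z$ are supermartingales. By Lemma \ref{concave} and Jensen's inequality, so are $\Theta(z)$ and $\chi(z)$. Put $\ell_t=\frac83(\bar A+\bar\phi(T-t))$. Then $\ell\Theta(z)$ and $\ell\chi(z)$ have drivers at least $2\bar\phi$ and terminal values at least $2\bar A$. Define
\[
H^3=\ell\Theta-v_1,\qquad H^4=\ell\chi-v_1+\tfrac12v_2 .
\]
These processes are non-negative at $T$, and
\begin{equation}\label{switch}
v_2-\sigma v_1=2H^4-(2-\sigma)H^3 .
\end{equation}
By \eqref{cone} and \eqref{switch}, $H^3$ has driver at least
\[
\alpha v_1+\beta w_1\ge ac_2w_1\big(2H^4-(2-\sigma)H^3\big)\ge-K\big(|H^3|+(H^4)^-\big).
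\]
Similarly, $H^4$ has driver at least
\[
\Big[\alpha\big(v_1-\tfrac12v_2\big)-bdv_2\big(\tfrac12w_2-w_1\big)\Big]+ac_2\big(\tfrac12w_2-w_1\big)\big((2-\sigma)H^3-2H^4\big).
\]
We have $v_1-\frac12v_2\ge\frac34\ell-H^4$ and $w_2\le3\ell-\tilde H^3$. So the square bracket is at least
\[
bv_1\Big(\tfrac32\big(v_1-\tfrac12v_2\big)-\tfrac14w_2\Big)\ge bv_1\Big(\tfrac38\ell-\tfrac32H^4+\tfrac14\tilde H^3\Big).
\]
Hence $H^4$ has driver at least $-K(|H^4|+(H^3)^-+(\tilde H^3)^-)$. Lemma \ref{positive}, applied to $H^3,H^4,\tilde H^3,\tilde H^4$, yields $v_1,w_2\le3\ell_0=4\bar p$. Proposition \ref{criterion} completes the proof.
\end{proof}

For other intensities the $M_0$ structure is enough, provided that information arrives only finitely many times.

\begin{theorem}\label{dates}
Let $N=3$ and let $\mathbb F$ be piecewise constant. For every intensity, the game has exactly one Nash equilibrium.
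\end{theorem}

\begin{proof}
It suffices to estimate a bounded $3\times3$ solution $\cP$ on $[t_0,T]$ with $M_0$-valued coefficient $\cB$. Let $\{j,k,l\}=\{1,2,3\}$, and put $\beta_{kl}=-\cB_{kl}\ge0$, $D_{kl}=\cP_{ll}-\cP_{kl}$ and $C=\cB\cP$. The row sums of $\cP$ are equal, so the driver of $D_{kl}$ is
\[
2\phi-D_{kl}(C_{ll}-C_{jl})+D_{lk}(C_{kl}-C_{jl}).
\]
Moreover,
\[
C_{kl}-C_{jl}=(\beta_{kj}+\beta_{jk}+\beta_{jl})D_{jl}-(\beta_{kj}+\beta_{jk}+\beta_{kl})D_{kl}.
\]
By Lemma \ref{positive}, the six processes $D_{kl}$ are non-negative. Therefore $\tr(\cB\cP)=\sum_{k\ne l}\beta_{lk}D_{kl}\ge0$.

On a grid interval with right endpoint $t'$, martingales are constant. Thus $\dot\cP=\cP\cB\cP-2\phi I$ there, and $\cP_{t'-}$ is a conditional expectation of $\cP_{t'}$. As in Radon's lemma \cite{Fr}, solve $\dot V=-\cB\cP V$ with $V_{t'}=I$, and put $U=\cP V$. Then $\dot V=-\cB U$ and $\dot U=-2\phi V$. So $U$ and $V$ are bounded in terms of the coefficients and $\|\cP_{t'}\|_\infty$. Liouville's formula gives
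\[
\det V_t=\exp\int_t^{t'}\tr(\cB\cP)\,dr\ge1 .
\]
Hence $\cP=UV^{-1}$ is bounded in the same terms. Backward induction over the grid finishes the proof.
\end{proof}

\section{Four-player Game: Multiple Equilibria}\label{s6}
\noindent We now show that for $N\ge4$ some restriction on the data, such as those of Section \ref{s4}, is necessary.

\begin{theorem}\label{four}
Let $N\ge4$ and let $\Lambda$ be any intensity. Let $\phi=0$, let $A>0$ be constant, and let $\mathbb F$ be a Brownian filtration. There are initial inventories and positive order flows, piecewise constant in time and with finitely many paths, for which the game has at least two Nash equilibria. Such a game also exists on a finite probability space with a piecewise constant filtration.
\end{theorem}

Until the final step, $N=4$, $\phi=0$ and $2A=1/\eta$, where $\eta>0$ is a parameter. In \eqref{gap}, $z$ is then a martingale with $x_T=\eta z_T$. A \textit{market} is a pair of order flows of the kind described in the theorem. In this section $F=aF^a+bF^b$ has constant weights $a,b\ge0$ with $a+b>0$, and $F^{(\eta)}=F+\eta(F^a+F^b)$.

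Any market can be moved to $[T/2,T]$: run it at double speed, double its flows, and drive it by the rescaled Brownian increments after $T/2$. Its solutions are carried along and are independent of $\mathcal F_{T/2}$.

\begin{definition}
A triple $(x,z,P)\in(0,\infty)^3\times\R^3\times\R^{3\times3}$ is \textit{attainable} if there are a neighbourhood $\mathcal U$ of $x$, a number $\eta_0>0$ and a $C^1$ map $u:\mathcal U\times(-\eta_0,\eta_0)\to\R^3$ such that:
\begin{itemize}
\item $u(x,0)=z$ and $D_xu(x,0)=P$;
\item for each $\eta\in(0,\eta_0)$ there is one market in which, for every $x'\in\mathcal U$, \eqref{gap} has a solution with $x_0=x'$ and $z_0=u(x',\eta)$, depending continuously on $x'$ in the supremum norm.
\end{itemize}
We write $\cA$ for the set of attainable triples and $\cA_x=\{(z,P):(x,z,P)\in\cA\}$.
\end{definition}

\noindent By Lemma \ref{order}, an attainable triple has $z\ge0$.

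\begin{lemma}\label{operations}
\begin{itemize}
\item[(i)] If $z>0$, then $(F(z),z,DF(z)^{-1})\in\cA$.
\item[(ii)] If $(x,z,P)\in\cA$ and $I+DF(z)P$ is invertible, then
\[
\big(x+F(z),\,z,\,P(I+DF(z)P)^{-1}\big)\in\cA.
\]
\item[(iii)] Each $\cA_x$ is convex.
\item[(iv)] If $(x,z,P)\in\cA$ and $\det(I+DF(z)P)<0$, then \eqref{gap} has two solutions for some $\eta$, some market and some $x_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take the constant flows $(a+\eta,b+\eta)/T$. A constant process $z_t=u$ gives a solution if $x'=\eta u+F^{(\eta)}(u)$. Lemma \ref{structure}(ii) and the implicit function theorem provide $u(x',\eta)$.

(ii) Move the given market to $[T/2,T]$, and use the constant flows $2(a+\eta,b+\eta)/T$ before $T/2$. Keep $z$ constant on the first half. The new map $\hat u$ is defined by $\hat u\big(x'+F^{(\eta)}(u(x',\eta)),\eta\big)=u(x',\eta)$, and the inverse function theorem applies.

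(iii) Let $u_1,u_2$ represent two points of $\cA_x$, and let $E\in\mathcal F_{T/2}$ have probability $p\in(0,1)$. Use the flows $(\eta,\eta)$ before $T/2$. Afterwards use the first market on $E$ and the second on $E^c$. For $Z\in L^\infty(\mathcal F_{T/2};\R^3)$, consider
\[
Z=1_E\,u_1(X,\eta)+1_{E^c}\,u_2(X,\eta),\qquad X=x'-\eta\int_0^{T/2}(F^a+F^b)(\E_tZ)\,dt .
\]
The right-hand side of the first equation is $C^1$ in $(Z,x',\eta)$, and it does not depend on $Z$ when $\eta=0$. The implicit function theorem gives a $C^1$ solution $Z(x',\eta)$ near $(x,0)$.

Put $z_t=\E_tZ$ on the first half, and continue with the given solutions started from $X$. The continuity in the definition allows this substitution, by uniform approximation of $X$ with finitely valued variables. It is also inherited by the new solutions. The map $u=\E Z$ satisfies $u(\cdot,0)=pu_1(\cdot,0)+(1-p)u_2(\cdot,0)$.

(iv) By continuity we may assume $a,b>0$. Set $\Psi_t(x')=x'+tF(u(x',\eta))$, with $\eta>0$ so small that $\det D\Psi_1(x)<0$. On a small ball around $x$, the Brouwer degree of $\Psi_t-\Psi_t(x)$ at zero is $1$ for $t=0$ and $-1$ for $t=1$. Hence $\Psi_t(x')=\Psi_t(x)$ for some $t\in(0,1)$ and some $x'$ on the boundary of the ball. Repeat the construction in (ii) with first-half flows $2t(a,b)/T$. It gives two solutions starting from $\Psi_t(x)$, which are at $x$ and at $x'$ at time $T/2$.
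\end{proof}

Let $\cG$ be the closed convex cone generated by all the matrices $DF^a(z)$ and $DF^b(z)$ with $z>0$. It is invariant under $B\mapsto\Pi B\Pi$. Its elements are limits of matrices induced by $M_0$-matrices, so they have non-negative determinants. With $\theta_0=\theta(0)$, it contains
\[
B_0=\diag(2\theta_0,1,1),
\]
a positive multiple of $DF^b(0)$. The next lemma removes the variables $x$ and $z$ from the problem.

\begin{lemma}\label{conelemma}
Suppose that $\det(I+DF(z)P)\ge0$ for all $F$ and all $(x,z,P)\in\cA$. Then there is a closed convex cone $\cK\subset\R^{3\times3}$ such that, for all $B\in\cG$ and $P\in\cK$,
\begin{gather}
\det(I+BP)\ge0\quad\text{and}\quad P\adj(I+BP)\in\cK,\label{K1}\\
\adj B\in\cK.\label{K2}
\end{gather}
\end{lemma}

\begin{proof}
The hypothesis and Lemma \ref{operations}(ii) extend by continuity to the closure $\overline\cA$. Since $F^b$ is a local diffeomorphism at $0$, for any $x>0$ we can apply Lemma \ref{operations}(i) with $F=F^b/\epsilon$ and $z=(F^b)^{-1}(\epsilon x)>0$. Letting $\epsilon\to0$ gives $(0,0)\in\overline{\cA_x}$. By convexity,
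\begin{equation}\label{star}
(x,z,P)\in\overline\cA\quad\Longrightarrow\quad(x,tz,tP)\in\overline\cA\qquad(0\le t\le1).
\end{equation}

\textit{Step 1: a generic base point.} We use the Baire category argument of Fort \cite{Fo}. For an open set $V$, the set $\mathcal O_V=\{x:\cA_x\cap V\ne\emptyset\}$ is open, by the definition of $\cA$. Let $V$ range over the products $V_1\times V_2$, where $V_1$ is a rational ball and $V_2$ is a rational ball or the whole space. The boundaries $\partial\mathcal O_V$ are nowhere dense. Fix $x>0$ outside all of them, as close to $(0,1,0)$ as Step 2 requires. Then $x\in\overline{\mathcal O_V}$ implies $x\in\mathcal O_V$.

Put $\mathcal C=\overline{\cA_x}$, and let $\mathcal L$ be the projection of $\cA_x$ onto the $z$-variable. If $(x^n,z^n,P^n)\in\overline\cA$ and $(x^n,z^n)\to(x,z)$, the choice of $x$ gives $z\in\overline{\mathcal L}$. If also $P^n\to P$, it gives $(z,P)\in\mathcal C$. Define
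\[
\cK=\{P:(0,\tau P)\in\mathcal C\text{ for all }\tau\ge0\}.
\]
As $\mathcal C$ is closed and convex, $\cK$ is a closed convex cone and $\mathcal C+(\{0\}\times\cK)\subset\mathcal C$.

\textit{Step 2: $\mathcal L$ contains $(0,\infty)^3$ and $\cK$ contains an invertible matrix.} For each $k$, we fix $F$ and two coordinates of $z$ so that $F(z)\to x$ as $z_k\to\infty$.
\begin{itemize}
\item For $k=3$, take $a=0$. Choose $z_1>0$ such that $\Lambda(-s)/\Lambda(s)=1+x_1/(x_2+x_3)$, and take $b=(x_2+x_3)/\Lambda(s)$. Choose $z_2>0$ such that $b\lambda^3=x_3$.
\item For $k=1$, use the mirror image of this construction.
\item For $k=2$, choose $z_1>0$ such that $\Lambda(-s)/\Lambda(s)=1+2x_1/x_2$, and take $b=x_2/(2\Lambda(s))$. Then $bF^b(z)\to(x_1,x_2/2,0)$. Choose $z_3$, its associated value $s'$, and $a$ symmetrically.
\end{itemize}
By \eqref{tail} and \eqref{DF4}, we can let $z_k=L_n\to\infty$ so that $B^n=DF(z^n)$ converges and its $k$-th column is $o(1/L_n)$. Thus $0<\det B^n=o(1/L_n)$. From \eqref{DF4}, $\adj B^n$ tends to a positive multiple of $e_kw_k$, with the row vectors
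\[
w_1=\Big(1,1,\frac1{1+\kappa(s')}\Big),\quad
w_2=\Big(\frac1{1+\kappa(s)},1,\frac1{1+\kappa(s')}\Big),\quad
w_3=\Big(\frac1{1+\kappa(s)},1,1\Big).
\]
Here $s$ and $s'$ take the values chosen in the respective case.

Apply \eqref{star} to $(F(z^n),z^n,(B^n)^{-1})$. The choice $t=\tau/L_n$ gives $\tau e_k\in\overline{\mathcal L}$ for all $\tau\ge0$. Since $\mathcal L$ is convex, it contains the open orthant. The choice $t=\tau\det B^n$ gives $e_kw_k\in\cK$. As $x\to(0,1,0)$, all the values $s,s'$ tend to $0$. The three rows then tend to $(1,1,\frac12)$, $(\frac12,1,\frac12)$ and $(\frac12,1,1)$, whose determinant is $\frac14$. So $\sum_ke_kw_k\in\cK$ is invertible for $x$ close enough to $(0,1,0)$.

\textit{Step 3: proof of \eqref{K1}.} First let $B=DF(z)$ with $z>0$, and let $P\in\cK$. By Step 2 there is $P^*$ with $(z,P^*)\in\cA_x$. Hence $(z,P^*+P/t)\in\mathcal C$ for all $t>0$. Apply the hypothesis with $tF$ and let $t\to0$. This gives $\det(I+BP)\ge0$. If the determinant is positive, Lemma \ref{operations}(ii) and \eqref{star} show that, for small $t$,
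\[
\big(x+tF(z),\;tz,\;(P+tP^*)(I+BP+tBP^*)^{-1}\big)\in\overline\cA .
\]
By Step 1, $(0,P(I+BP)^{-1})\in\mathcal C$. Replacing $(P,F)$ by $(\tau P,F/\tau)$ yields $P(I+BP)^{-1}\in\cK$. If the determinant is zero, replace $P$ by $\tau P$ and let $\tau\to1$; the determinant vanishes for only finitely many $\tau$.

The matrices $B$ for which \eqref{K1} holds for all $P\in\cK$ form a closed cone. This cone is stable under sums, because
\[
I+(B+B')P=\big(I+B'P(I+BP)^{-1}\big)(I+BP),
\]
and the singular case is again a limit. It therefore contains $\cG$.

\textit{Step 4: proof of \eqref{K2}.} Let $P\in\cK$ and $B\in\cG$ be invertible. Then $\tau P(I+\tau BP)^{-1}\to B^{-1}$ as $\tau\to\infty$, so $\adj B\in\cK$. For general $B\in\cG$, apply this to $B+\epsilon B_0$ and let $\epsilon\downarrow0$.
\end{proof}

The rest is linear algebra. We find two different row vectors $w,w'$ with $e_3w,e_3w'\in\cK$. Alternating projections along them will reverse an orientation that $\cK$ must preserve.

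\begin{lemma}\label{nocone}
No closed convex cone satisfies \eqref{K1} and \eqref{K2}.
\end{lemma}

\begin{proof}
Suppose that $\cK$ does.

\textit{Step 1: two rows.} We write matrices by columns. In \eqref{DF4}, let $z_2\to\infty$, or put $z_2=0$ and let $z_3\to\infty$, along sequences given by \eqref{tail}. This shows that, for every $s\ge0$, the cone $\cG$ contains
\[
B_1(s)=\big[(1+\kappa)e_1-e_2,\;0,\;0\big],\qquad
B_2(s)=\big[\theta((1+\kappa)e_1-e_3),\;e_2-e_3,\;0\big].
\]
Recall that $\adj[c_1,c_2,0]=e_3(c_1\times c_2)^\top$. Applying \eqref{K2} to $B_2(0)$ and $\Pi B_2(0)\Pi$ gives
\[
e_3w\in\cK\quad\text{with } w=(\tfrac12,1,1),\qquad e_1(4,4,2)\in\cK .
\]
We claim that $e_3w'\in\cK$ for $w'=(0,c,1)$, with $c=1$ or $c=0$.

If $\kappa$ is unbounded on $[0,\infty)$, then $[e_1,0,0]\in\cG$. Apply \eqref{K2} to $B_2(0)+t[e_1,0,0]$, divide by $t$, and let $t\to\infty$. This gives the claim with $c=1$.

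If $\kappa$ is bounded, integrating $|\Lambda'(-s)|\le K|\Lambda'(s)|$ shows that $\Lambda$ is bounded. In this case $\inf_{s\ge0}\theta=0$. Otherwise $-m'(-s)\le K(1-m'(s))$, so $m(-s)\le K(1+s)$ and $\log(\Lambda(-s)/\Lambda(0))=\int_0^sdr/m(-r)\to\infty$. Letting $\theta\to0$ in $B_2(s)$ and reflecting, we find $[0,e_2-e_1,0]\in\cG$. The adjugate of its sum with $B_1(0)$ is $e_3(0,0,1)$. This gives the claim with $c=0$.

\textit{Step 2: projections.} Let $\hat\cK$ be the closure of the set of $2\times3$ matrices formed by the first two rows of elements of $\cK$. Take $\omega\in\{w,w'\}$ and $B\in\cG$ with third column $\beta$ such that $\omega\beta>0$. Apply \eqref{K1} to $P+ne_3\omega$ and $(t/n)B$. Let $n\to\infty$ and then $t\to\infty$. The first two rows of $P$ are multiplied on the right by
\[
\lim_{t\to\infty}(I+t\beta\omega)^{-1}=I-\frac{\beta\omega}{\omega\beta}.
\]
So $\hat\cK$ is invariant when both rows undergo the projection
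\begin{equation}\label{proj}
v\longmapsto v-\frac{v\beta}{\omega\beta}\,\omega .
\end{equation}
The matrices $B_0$, $\Pi B_2(0)\Pi$ and $\Pi B_1(0)\Pi$ allow $\beta=e_3$, $2e_3-e_1$ and $2e_3-e_2$.

Let $\cK_2$ be the closed convex cone of $2\times2$ matrices $S$ such that $[S,0]\in\hat\cK$. Taking $B=tB_0$ in \eqref{K1} with $t\to\infty$ shows that $\det\ge0$ on $\cK$. Apply this to $P+ne_3w$ and let $n\to\infty$. Then every element of $\hat\cK$, completed by the third row $w$, has a non-negative determinant. Hence
\begin{equation}\label{orient}
\det S\ge0\qquad\text{for all }S\in\cK_2 .
\end{equation}
From $\adj B_0$, and from $e_1(4,4,2)$ projected with $(\omega,\beta)=(w,e_3)$, we obtain
\[
S_0=\begin{pmatrix}1/(2\theta_0)&0\\0&1\end{pmatrix}\in\cK_2,\qquad
S_1=\begin{pmatrix}3&2\\0&0\end{pmatrix}\in\cK_2 .
\]
For $j=1,2$, apply \eqref{proj} first with $(w',2e_3-e_j)$ and then with $(w,e_3)$. This shows that $\cK_2$ is invariant under the row maps
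\[
T_1v=v-\frac{v_1}2\,\big(\tfrac12,1-c\big),\qquad T_2v=v-\frac{v_2}{2-c}\,\big(\tfrac12,1-c\big).
\]

\textit{Step 3: contradiction.} If $c=1$, then $T_2^4(3,2)=(-1,2)$, and
\[
\det(S_0+nT_2^4S_1)=\frac1{2\theta_0}-n .
\]
If $c=0$, then $T_1$ multiplies $v_1$ by $\frac34$ and preserves $v_2-2v_1$. So $T_1^kS_1$ converges to the matrix $S_\infty\in\cK_2$ with rows $(0,-4)$ and $(0,0)$. The second row of $T_2S_0$ is $(-\frac14,\frac12)$, and therefore
\[
\det(T_2S_0+nS_\infty)=\det(T_2S_0)-n .
\]
In both cases \eqref{orient} fails for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
By Lemmas \ref{conelemma} and \ref{nocone}, some attainable triple satisfies the hypothesis of Lemma \ref{operations}(iv). So \eqref{gap} has two solutions for some $\eta$ and some market. Multiplying $x,a,b,\eta$ by one positive constant leaves $z$ unchanged, and we can thus arrange $\eta=1/(2A)$. Lemma \ref{order} and Proposition \ref{smp} give two equilibria for $N=4$.

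For $N>4$, let agents $2,\dots,N-2$ be copies of the second agent. By \eqref{shares}, inserting zero gaps in this way turns each four-player solution into an $N$-player solution.

For the last assertion, let each market carry its own finite probability space and piecewise constant filtration. In Lemma \ref{operations}(iii), take the product of the two spaces with an independent coin $E$, revealed at time $T/2$. All the arguments remain valid.
\end{proof}

Together with Section \ref{s5} and the two-player case, this determines the threshold.

\begin{corollary}
For exponential intensity and a Brownian filtration, the game has exactly one equilibrium for all data satisfying Assumption \ref{ass} if and only if $N\le3$. For any fixed intensity, it has exactly one equilibrium for all such data on all piecewise constant filtrations if and only if $N\le3$.
\end{corollary}

\begin{remark}
The difference of the two solutions of \eqref{full} in Theorem \ref{four} solves \eqref{lin} with $\xi_0=0$, $h=0$ and a bounded $M_0$-valued coefficient. By Lemma \ref{linear}(iii), the corresponding BSRE has no bounded solution. Thus the Riccati hypothesis of \cite[Theorem 5.12]{GJ} can fail for every $N\ge4$, even for coefficients produced by the game.
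\end{remark}

\section{Appendix: Stochastic Maximum Principle}\label{appA}
\begin{proof}[Proof of Proposition \ref{smp}]
Fix the rivals of one agent and omit her index. Let $\delta$ be her strategy, $Q$ her inventory, and $Y$ the process given by the second formula of \eqref{full}. For $\beta\in\R^2$, put
\[
\mathcal H_t(\beta)=a_t\Lambda(\beta^a-\bar\delta^a_t)(\beta^a+Y_t)+b_t\Lambda(\beta^b-\bar\delta_t^b)(\beta^b-Y_t).
\]
Let $\delta'$ be another strategy, with inventory $Q+\xi$. Expanding the squares and conditioning gives
\begin{equation}\label{identity}
J(\delta')-J(\delta)=\E\int_0^T\big(\mathcal H_t(\delta'_t)-\mathcal H_t(\delta_t)\big)\,dt-\E\Big[A\xi_T^2+\int_0^T\phi_t\xi_t^2\,dt\Big].
\end{equation}
The derivative of $r\mapsto\Lambda(r-\bar\delta)(r-y)$ is $\Lambda'(r-\bar\delta)(r-y-m(r-\bar\delta))$. Hence, as in \cite{Gu}, $\mathcal H_t$ has a unique maximizer $\beta_t$. It is a bounded process, characterized by
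\[
\beta^a=-Y+m(\beta^a-\bar\delta^a),\qquad \beta^b=Y+m(\beta^b-\bar\delta^b).
\]
If $\delta=\beta$, then \eqref{identity} shows that $\delta$ is optimal.

Conversely, let $\delta$ be optimal. Split $[0,T]$ into $n$ equal intervals and replace $\delta$ by $\beta$ on one of them. The last term of \eqref{identity} is then $O(n^{-2})$. Summing over the intervals gives $\E\int_0^T(\mathcal H_t(\beta_t)-\mathcal H_t(\delta_t))\,dt\le K/n$ for every $n$. So $\delta=\beta$ a.e. By Lemma \ref{static}, these conditions hold for all agents exactly when $\delta^b=\psi(Y)$ and $\delta^a=\psi(-Y)$.
\end{proof}

\section{Appendix: Concavity of the Barriers}\label{appB}
\begin{proof}[Proof of Lemma \ref{concave}]
The claims for $\Theta$ are clear. For $\chi$, let subscripts denote derivatives in the variables $(z_1,2z_2)$. Put
\[
u=e^{-z_1},\quad y=e^{-2z_2},\quad k=\frac y{1+y}\le\frac12,\quad j=k(1-k)\le\frac14,\quad \nu=1-\frac{(1-u)k}2\ge\frac34 .
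\]
Then $\chi=\Theta\nu$, $k_2=-j$ and $j_2=-j(1-2k)\le0$. Also $\Theta k\le(3-y)y/(1+y)\le1$. We compute
\begin{align*}
\chi_1&=u\big(\nu-\tfrac12\Theta k\big)\ge\tfrac14u, & \chi_{11}&=-\chi_1-u^2k\le-\tfrac14u,\\
\chi_2&=y\nu+\tfrac12\Theta(1-u)j>0, & \chi_{22}&\le-y\nu+y(1-u)j\le-\tfrac12y .
\end{align*}
Finally, $\chi_{12}=\frac12uM$, where
\[
M=(4-2u-y)j-yk\in\big[-\tfrac12y,\;(4-2u)j\big].
\]
For $u,y\in(0,1]$ we have $u(4-2u)^2\le\frac{128}{27}$ and $j^2/y=y/(1+y)^4\le\frac{27}{256}$. Hence $uM^2\le\frac12y$, and
\[
\chi_{12}^2\le\tfrac18uy\le\chi_{11}\chi_{22}.
\]
The Hessian of $\chi$ is therefore negative semi-definite.
\end{proof}

\end{document}
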